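# Fixed-Parameter Linear-Time Plan Repair under Bounded Action Interaction, and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Plan repair asks whether a stored plan can be turned into a solution by a few changes at arbitrary positions. De Haan, Roubíčková and Szeider proved this problem W[P]-complete under all their parameters combined, in a semantics that skips inapplicable steps.

We show that the picture is different for SAS+ planning under the usual semantics, where every step must be applicable. Suppose that each action available for insertion shares variables with at most $\Delta$ other such actions. Then a repair with at most $k$ insertions can be found in time $(\Delta+2)^{O(k)}N$, where $N$ is the input size. The stored plan is unrestricted, and the exponent cannot be improved to $o(k)$ under the Exponential Time Hypothesis. For fixed $k$ and $\Delta$, the time remains linear if steps using these actions may also be deleted.

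For every hereditary class of interaction graphs of unbounded degree, the problem is W[1]-hard in $k$. With the number of available actions as the only parameter, repair by insertions is XNLP-complete.

## 1 Introduction

A planner that holds a long and almost correct plan should be able to exploit it. Worst-case analysis has given little support to this expectation: in general, reusing a plan is no easier than generating one (Nebel and Koehler 1995; Liberatore 2005).

De Haan, Roubíčková and Szeider (2013) made "almost correct" precise by bounding the number of added *glue steps* and the set of *glue actions* from which they are drawn. They obtained fixed-parameter algorithms when glue is added only before and after the stored plan. For their most general problem, PlanMod, glue may also go into the middle. They proved that this problem is W[P]-complete, with hardness even for a single glue action.

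That reduction depends on the convention that an inapplicable step is skipped, which lets the stored plan evaluate a Boolean circuit. It leaves open what happens when the repaired plan has to be executable. There is a real obstacle in this setting too. A plan of length $n$ offers on the order of $n^k$ choices of positions for $k$ glue steps. These choices are not independent, since one glue step may change arbitrarily many variables that are needed at different later times.

**New Contribution.** We show that this obstacle can be overcome. Throughout, plans must be executable. The *interaction graph* joins two glue actions if they mention a common variable, and $\Delta$ is its maximum degree. No assumption is made about the other actions of the stored plan.

- Repair with at most $k$ insertions takes time $(\Delta+2)^{O(k)}N$ (Theorem 1). Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor, already for the empty stored plan.
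- If stored occurrences of glue actions may also be deleted, the time is $(\Delta+2)^{O(k)}(k+1)^{O(k^2)}N$ (Theorem 2).
- Unless FPT = W[1], a hereditary class of interaction graphs makes repair fixed-parameter tractable in $k$ exactly if it has bounded degree (Theorem 3).

The algorithms cover every small set of glue actions, however large the actions are. They also cover large sets of local actions, such as Sokoban moves encoded with Boolean variables for each cell.

We also classify all combinations of the four restrictions of de Haan et al. as fixed-parameter tractable or W[1]-hard:

- **L:** the number $k$ of glue steps;
- **A:** the number of glue actions;
- **V:** the number of variables that glue actions mention;
- **D:** the number of values that glue actions mention.

Restriction A suffices for tractability when glue is added at the ends. In our setting it gives an XNLP-complete problem (Theorem 4).

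The algorithms rest on one structural fact. A glue step that destroys a needed value creates a deadline for restoring it. This deadline is not monotone in the position of the step, but the arcs from positions to their deadlines never cross. A planarity bound then allows the time axis to be coarsened repeatedly while only few dependencies remain unresolved.

## 2 Preliminaries

We write $[s,t]=\{s,\dots,t\}$.

**Planning.** A SAS+ instance $\Pi=(V,I,G,A)$ consists of finite-domain variables $V$, an initial state $I$, a partial state $G$ as the goal, and actions $A$. An action $a$ has partial states $\mathrm{pre}(a)$ and $\mathrm{post}(a)$. It *reads* the variables of the former, *writes* those of the latter, and *mentions* both. A set of actions is *post-unique* if no two of its members write the same value to the same variable.

A plan is a sequence of action occurrences, called steps. It is *valid* if, starting from $I$, each step is applicable and the last state satisfies $G$.

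A plan is *valid on $v$* if every condition on $v$, in a precondition or in the goal, asks for the value last written to $v$ before that point, or for $I(v)$ if there is no such write. This depends only on the subsequence of steps that mention $v$. A plan is valid if and only if it is valid on every variable.

**Stored Plans.** A stored plan is any sequence $c=(c_1,\dots,c_n)$ of actions. Its *gaps* are $0,\dots,n$, where gap $x$ follows the first $x$ steps. Several glue steps may be inserted into one gap. The input size $N$ counts the precondition and postcondition of every stored step. Running times refer to the word RAM.

**Parameterized Complexity.** A problem is in FPT if it can be solved in time $f(k)N^{O(1)}$ for a computable function $f$ of the parameter. It is in XNLP if it can be solved nondeterministically in such time and, simultaneously, in space $f(k)\log N$. XNLP-hardness, under parameterized logspace reductions, implies W[$t$]-hardness for all $t$. We use the following results.

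> **Partitioned Clique** asks for a clique with one vertex in each of $\kappa$ given vertex classes. It is W[1]-complete in $\kappa$ (Fellows et al. 2009).

> **Dominating Set**, with solution size $k$ and $q$ vertices, has no $f(k)q^{o(k)}$-time algorithm unless the Exponential Time Hypothesis (ETH) fails (Chen et al. 2006).

> **Accepting NNCCM** has $\kappa$ counters with range $[0,q]$, with $q$ in unary, and a sequence of checks $(i,j,u,w)$. The counters start at 0, may be increased before each check, and never decrease. A check fails if counter $i$ equals $u$ and counter $j$ equals $w$. Deciding whether all checks can be passed is XNLP-complete in $\kappa$ (Bodlaender et al. 2021).

## 3 Related Work

Nebel and Koehler (1995) studied repairs that retain as much of the old plan as possible, and Fox et al. (2006) argued for the practical value of such stability. The closest work is that of de Haan et al. (2013). Our insertion problem is their PlanMod with the added requirement of applicability, so our results do not contradict their hardness theorem.

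Planning from scratch has been classified under many parameters (Bäckström et al. 2012; Kronegger, Pfandler and Pichler 2013). In particular, it is fixed-parameter tractable in the plan length for post-unique actions. Algorithms parameterized by plan length do not apply here, because a repaired plan is long.

Our dynamic program belongs to the line of work started by Guillemot and Marx (2014) and continued with twin-width (Bonnet et al. 2020). From it we take greedy merging of intervals and the tabulation of connected sets of "red" edges (see also Bonnet et al. 2021). Constraint problems with few variables over large ordered domains were solved by Kratsch et al. (2021) and, through twin-width, by Hatzel et al. (2023) and Jonsson et al. (2025). The new point is that every SAS+ plan induces constraints of this kind. We prove the version of the algorithm that we need in full, as it supplies the explicit running time.

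## 4 Parameterized Complexity of Plan Repair

### Repairing the stored plan

> **ValidMod**
>
> *Instance:* a planning instance $\Pi=(V,I,G,A)$, a stored plan $c\in A^n$, a set $A'\subseteq A$ of glue actions, and an integer $k$.
>
> *Question:* Can a valid plan be obtained by inserting at most $k$ steps from $A'$ into $c$?

In **ValidEdit**, stored steps whose action is in $A'$ may also be deleted, and $k$ bounds the total number of insertions and deletions. We assume $k\ge1$. We denote the interaction graph on $A'$ by $H$ and its maximum degree by $\Delta$.

For $R\subseteq\{\mathsf L,\mathsf A,\mathsf V,\mathsf D\}$, the problem $R$-ValidMod is parameterized by the sum of the corresponding quantities. Table 1 summarizes the classification.

| Parameter | ValidMod | Reference |
|---|---|---|
| $k+\Delta$, and hence $\{\mathsf L,\mathsf A\}$ | FPT | Thm 1 |
| $\{\mathsf V,\mathsf D\}$, $\{\mathsf V,\mathsf A\}$ | FPT | Cor 1 |
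| $\{\mathsf A\}$, $\{\mathsf A,\mathsf D\}$ | XNLP-complete | Thm 4 |
| $k$, with $H$ a star | W[1]-hard | Thm 3 |
| subsets of $\{\mathsf L,\mathsf V\}$ or $\{\mathsf L,\mathsf D\}$ | W[1]-hard | Cor 1 |

*Table 1: Complexity of repair by insertions.*

**Example 1.** Let $c_1$ write $u=1$ and $c_2$ write $v=1$. Let $c_3$ require $v=1$ and $c_4$ require $u=1$. A glue action $a$ sets both variables to 0, and a glue action $b$ sets both to 1. If $a$ is placed in gap 1, 2 or 3, then $b$ must follow no later than gap 3, 2 or 3, respectively.

### Where to insert

Call $f:[0,n]\to[0,n]$ *tame* if, for all partitions $P,Q$ of $[0,n]$ into intervals, at most $3(|P|+|Q|)$ pairs $(X,Y)\in P\times Q$ satisfy $f(X)\cap Y\neq\emptyset$.

**Lemma 1.** *Nondecreasing functions are tame. If $\mathcal J$ is any family of subintervals of $[0,n]$ that includes $[0,n]$ itself, then the functions*
$$\mathrm{right}_{\mathcal J}(x)=\min\{\max J: x\in J\in\mathcal J\},\qquad \mathrm{left}_{\mathcal J}(x)=\max\{\min J: x\in J\in\mathcal J\}$$
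*are tame and can be tabulated in time $O(n+|\mathcal J|)$.*

*Proof.* For a nondecreasing function, the pairs form a chain in $P\times Q$, so there are fewer than $|P|+|Q|$.

By symmetry it remains to treat $f=\mathrm{right}_{\mathcal J}$. We have $f(x)\ge x$. Moreover,
$$x<x'\le f(x)\quad\text{implies}\quad f(x')\le f(x),\tag{1}$$
because the interval that determines $f(x)$ contains $x'$.

The common refinement of $P$ and $Q$ has $z\le|P|+|Q|$ intervals. Join two of them, $X<Y$, if $f(X)$ meets $Y$. Edges $X_1X_3$ and $X_2X_4$ with $X_1<X_2<X_3<X_4$ would contradict (1). The graph is therefore outerplanar and has at most $2z$ edges. There are at most $z$ further pairs with $X=Y$. Each pair counted for $P,Q$ contains its own such pair, so $f$ is tame.

Let $\lambda(t)$ be the least left end of an interval in $\mathcal J$ ending at $t$, or $\infty$ if there is none. Then $f(x)$ is the least $t\ge x$ with $\lambda(t)\le x$. For $x=n,\dots,0$, push $x$ on a stack, and pop the top element $t$ while $\lambda(t)>x$. Popped elements are useless for all smaller $x$, so the remaining top is $f(x)$. ∎

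Let $\sigma$ be an assignment to a set $W$ of variables, and let $\tau$ be a partial assignment to $W$. A pair $(x,y)$ of gaps is *$(\sigma,\tau)$-good* if $x\le y$ and $(c_{x+1},\dots,c_y)$ is valid on every $v\in W$, with initial values $\sigma$ and goal $\tau$. The next lemma describes this relation by four inequalities, however large $W$ is.

**Lemma 2.** *In time $O(N)$ one can compute $U\subseteq[0,n]$ and tame functions $f_1,\dots,f_4$ such that $(x,y)$ is $(\sigma,\tau)$-good if and only if*
$$x\in U,\qquad y\le f_1(x),\qquad y\le f_2(x),\qquad x\ge f_3(y),\qquad y\ge f_4(x).$$

*Proof.* We list the ways in which a pair $x\le y$ can fail to be good.

Suppose that $c_t$ reads $v\in W$. Let $s$ be the last index before $t$ at which $v$ is written, with $s=0$ if there is none. The read matters when $x<t\le y$. It then sees the value written by $c_s$ if $x<s$, and $\sigma(v)$ otherwise.

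1. If $s\ge1$ and $c_s$ writes a value other than the required one, we must exclude that $x<s$ and $t\le y$. Let $f_1(x)$ be the least $t-1$ over all such pairs $(s,t)$ with $s>x$, or $n$ if there is none. This function is nondecreasing.

2. If $\sigma(v)$ is not the required value, we must exclude that $s\le x<t\le y$. Let $\mathcal J_2$ consist of these intervals $[s,t-1]$ and $[0,n]$. Put $f_2=\mathrm{right}_{\mathcal J_2}$.

Now suppose that $\tau(v)$ is defined. The stored writes to $v$ cut the gaps into intervals $J=[s,s'-1]$. Here $s$ is 0 or the index of a write, and $s'$ is the index of the next write or $n+1$. If $y\in J$, the final value of $v$ is the one written by $c_s$ when $x<s$, and $\sigma(v)$ when $x\in J$.

3. If $s\ge1$ and $c_s$ writes a value other than $\tau(v)$, we must exclude that $y\in J$ and $x<\min J$. Let $\mathcal J_3$ consist of these intervals and $[0,n]$. Put $f_3=\mathrm{left}_{\mathcal J_3}$.

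4. If $\sigma(v)\ne\tau(v)$, we must exclude that $x,y\in J$. Let $\mathcal J_4$ consist of these intervals. Together with $x\le y$, the exclusions are equivalent to
$$y\ge F(x):=\max\bigl(\{x\}\cup\{1+\max J: J\in\mathcal J_4,\ \min J\le x\}\bigr).$$
Put $U=\{x:F(x)\le n\}$ and $f_4=\min(F,n)$, which is nondecreasing.

These cases are exhaustive. They involve $O(N)$ intervals, which are found in one pass over $c$. The functions $f_1$ and $F$ are suffix minima and prefix maxima. Lemma 1 gives the remaining claims. ∎

A *tame system* has unknowns $x_1,\dots,x_m$, unary conditions $x_i\in U_i\subseteq[0,n]$, and constraints of the form $x_j\le f(x_i)$ or $x_j\ge f(x_i)$. In each constraint, $i\ne j$ and $f$ is a tame function given as a table. We call $i$ the *source* and $j$ the *target* of the constraint.

**Lemma 3.** *Let $\delta\ge2$. A tame system with $m$ unknowns, each occurring in at most $\delta$ constraints, can be solved in time $\delta^{O(m)}(n+1)$.*

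*Proof.* We build a hierarchy of partitions and run a dynamic program over it.

*The hierarchy.* At each level, every unknown has its own partition of $[0,n]$ into intervals, called its *blocks*. At level 0, all blocks are singletons. Draw an arc from a block $X$ of $i$ to a block $Y$ of $j$ if $f(X)$ meets $Y$ for some constraint with source $i$, target $j$ and function $f$. The degree of a block counts both incoming and outgoing arcs. Put $\rho=24\delta$.

To obtain the next level, pair the first and second block of each unknown, the third and fourth, and so on. Merge every pair whose degrees sum to at most $\rho$. The new digraph is a quotient of the old one. Hence, by induction, every nonsingleton block has degree at most $\rho$. A singleton has out-degree at most $\delta$.

Let $\mu_\ell$ be the largest number of blocks of an unknown at level $\ell$. By tameness, the degrees of the blocks of one unknown sum to at most $6\delta\mu_\ell$. So fewer than $\mu_\ell/4$ of its pairs remain unmerged. If $2\le\mu_\ell\le4$, all pairs are merged. If $\mu_\ell\ge5$, then $\mu_{\ell+1}\le(\mu_\ell+1)/2+\mu_\ell/4$. In both cases $\mu_{\ell+1}\le0.85\,\mu_\ell$. We stop when $\mu_\ell=1$, and we have $\sum_\ell\mu_\ell=O(n+1)$.

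Call an arc *red* if its head is not a singleton. The undirected graph of red arcs has maximum degree at most $\rho$. We use the following property.

> $(*)$ Suppose that there is no red arc from the block $X$ of $i$ to the block $Y$ of $j$. Then, for each fixed $x_i\in X$, a constraint with source $i$ and target $j$ has the same truth value for all $x_j\in Y$.

Indeed, either $Y$ is a singleton, or $f(x_i)$ lies outside the interval $Y$.

*Subproblems.* A subproblem at level $\ell$ consists of:

- a nonempty set $S$ of unknowns, with blocks $X_i$ for $i\in S$ that induce a connected red graph;
- a value $y_j$ for each $j\notin S$, such that no red arc goes from any $X_i$ to the block of $j$ containing $y_j$.

A solution is a choice of $x_i\in X_i\cap U_i$ for $i\in S$ that, together with the values $y_j$, satisfies all constraints with source in $S$.

We normalize the values $y_j$ as follows. At most $\delta\rho$ blocks of $j$ receive an arc from the chosen blocks. If $y_j$ lies in one of them, that block is a singleton, and we keep $y_j$. Otherwise, $y_j$ lies in a maximal interval disjoint from all of them, and we replace it by the least element of that interval. No relevant function value lies in the interval, so the solutions do not change. This leaves at most $2\delta\rho+1$ possibilities for $y_j$.

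A connected set of $s$ vertices is traced by a walk of length $2(s-1)$. The number of normalized subproblems at level $\ell$ is therefore at most
$$m\mu_\ell\cdot\rho^{2m}\cdot(2\delta\rho+1)^m=\delta^{O(m)}\mu_\ell .$$

*Recurrence.* At level 0 there are no red arcs. A subproblem has a single candidate solution, which we test.

Consider a subproblem at level $\ell+1$. Try each of the at most $2^m$ choices of level-$\ell$ blocks $X'_i\subseteq X_i$. Split $S$ into the components of the red graph induced by these blocks. For each component $T$, use the blocks $X'_i$ for $i\in T$, the values $y_j$ for $j\notin S$, and the values $\min X'_j$ for $j\in S\setminus T$.

This is a subproblem at level $\ell$. There are no red arcs between different components, and a red arc into the block containing $y_j$ would persist at level $\ell+1$. By $(*)$, a tuple in $\prod_{i\in S}X'_i$ solves the given subproblem exactly if its restriction to each $T$ solves the subproblem for $T$. So we normalize these subproblems, look up their answers, and combine their solutions.

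At the last level, each unknown has one block, and the same splitting into components solves the whole system.

Store each subproblem in a list attached to the block of its least unknown. Each list has length $\delta^{O(m)}$, which bounds the cost of a lookup. The arcs of each level are computed from those of the previous level. Thus level $\ell$ costs $\delta^{O(m)}\mu_\ell$, and summation completes the proof. ∎

We now apply this to a sequence $g=(g_1,\dots,g_m)$ of glue actions. Add *sentinels* $g_0$, with postcondition $I$, and $g_{m+1}$, with precondition $G$. Both are regarded as mentioning every variable.

For $i<j$, let $W_{ij}$ be the set of variables mentioned by $g_i$ and $g_j$ but by no $g_h$ with $i<h<j$. Call $(i,j)$ a *link* if $W_{ij}\ne\emptyset$. For $v\in W_{ij}$, let $\sigma_{ij}(v)$ be the value that $g_i$ writes to $v$, or the value it requires if it only reads $v$. Let $\tau_{ij}$ be the restriction of $\mathrm{pre}(g_j)$ to $W_{ij}$.

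A *placement* of $g$ assigns gaps $x_i$ such that $x_0=0$, $x_{m+1}=n$, and $x_i\le x_j$ for every link. It produces a plan by inserting $g_1,\dots,g_m$ into their gaps, in index order within each gap.

**Observation 1.** *A placement produces a valid plan if and only if $(x_i,x_j)$ is $(\sigma_{ij},\tau_{ij})$-good for every link $(i,j)$.*

*Proof.* Fix a variable $v$. The glue steps and sentinels that mention $v$ occur in index order, and consecutive ones are exactly the links with $v\in W_{ij}$. If the plan is valid on $v$ up to and including $g_i$, then $v$ has value $\sigma_{ij}(v)$ after $g_i$. Validity on $v$ up to and including $g_j$ is then precisely the condition that goodness imposes on $v$. The claim follows by induction along these links. ∎

**Proposition 1.** *Given $g\in(A')^m$ with $m\geq 1$, one can find a placement that produces a valid plan, or report that none exists, in time $(\Delta+2)^{O(m)}N$.*

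*Proof.* Apply Lemma 2 to each link. Links involving a sentinel give unary conditions, or a constant condition in the case of $(0,m+1)$. We obtain a tame system.

If $(i,j)$ is a link with $1\le i<j\le m$, then $g_j$ is the first occurrence of its action after index $i$. This action equals $g_i$ or is adjacent to it in $H$. Hence $i$ has at most $\Delta+1$ such links to later indices, and likewise to earlier ones. Lemma 3 applies with $\delta=8(\Delta+1)$. ∎

### What to insert

Call a variable *flawed* if $c$ is not valid on it. Let $Z$ be the set of glue actions that mention a flawed variable.

For $Y\subseteq A'$, a *$Y$-forest* is a rooted forest with at most $k$ nodes, labelled by glue actions. Its roots have distinct labels from $Y$, and the label of each child is equal or adjacent to that of its parent.

If $|Y|\le k(\Delta+1)$, all $Y$-forests can be listed in time $(\Delta+2)^{O(k)}$. There are at most $(e(\Delta+1))^k$ sets of root labels. The rest is described by a depth-first traversal with at most $2k$ moves, each with at most $\Delta+2$ options.

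**Lemma 4.** *Consider a solution of ValidMod or ValidEdit with the fewest edits, and let $B$ be the set of actions that it inserts or deletes. Then $|Z|\le k(\Delta+1)$, and every component of $H[B]$ meets $Z$. In particular, $B$ is the label set of a $Z$-forest.*

*Proof.* Every flawed variable is mentioned by a member of $B$. So every action in $Z$ is in $B$ or adjacent to a member of $B$, which gives the bound.

Suppose that a component $C$ misses $Z$. Undo all edits with actions in $C$. A variable mentioned in $C$ is not flawed and is not mentioned in $B\setminus C$, so the new plan is valid on it. For every other variable, the subsequence of steps mentioning it is unchanged. We obtain a solution with fewer edits, a contradiction. ∎

**Theorem 1.** *ValidMod can be solved in time $(\Delta+2)^{O(k)}N$. Unless ETH fails, it cannot be solved in time $f(k)(\Delta+2)^{o(k)}N^{O(1)}$ for any computable $f$.*

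*Proof.* Accept if $c$ is valid. Otherwise, compute $H$ and $Z$ in time $O((\Delta+1)N)$, and reject if $|Z|>k(\Delta+1)$. Enumerate the label sets $B$ of all $Z$-forests. For each $B$, enumerate all nonempty $B$-forests. List the labels of the nodes of each such forest by nondecreasing depth, and apply Proposition 1 to this sequence. The time is as claimed, and every plan found is a solution.

For completeness, take a solution with the fewest insertions. By Lemma 4 its action set $B$ is enumerated, and each member of $B$ mentions some variable.

Arrange the inserted steps into a forest, in plan order. A step is a root if no earlier inserted step shares a variable with it. Otherwise its parent is such an earlier step of maximum depth. Roots have distinct actions, so this is a $B$-forest.

Of two steps that share a variable, the earlier one has smaller depth. Listing the steps by depth therefore preserves their order. The original gaps form a placement of the listed sequence. On every variable, the plan it produces has the same subsequence as the solution, so it is valid.

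For the lower bound, take a Dominating Set instance with $q$ vertices. Use one Boolean variable per vertex, initially 0 and required to be 1 in the goal. For each vertex, a glue action sets its closed neighbourhood to 1. With the empty stored plan, this is an equivalent instance with the same $k$ and with $\Delta<q$. ∎

Since $\Delta<|A'|$, the problem $\{\mathsf L,\mathsf A\}$-ValidMod is in FPT. Allowing any infix of $c$ to be reused costs a further factor of $O(n^2)$.

### Deleting steps

A deletion exposes an older write, so the links of the edited plan are no longer determined by the sequence of edits. We recover them from a bounded number of additional positions.

**Theorem 2.** *ValidEdit can be solved in time $(\Delta+2)^{O(k)}(k+1)^{O(k^2)}N$.*

*Proof.* Assume that $c$ is not valid. Enumerate the possible sets $B$ of edited actions by Lemma 4, and fix one. We have $|B|\le k$.

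Arrange a row of cells $0,\dots,n'$, with one cell for each stored step, $k$ spare cells for each gap, and one cell at each end. The end cells contain the sentinels. The cell of a stored step contains its action if that action is in $B$. All other cells are empty.

Define a background plan $c^\circ$ of length $n'$. Its step $t$ is the stored step of cell $t$ if there is one with action outside $B$. Otherwise it is an action that mentions nothing. Regard the content of cell $t$ as a glue step in gap $t$ of $c^\circ$. An edit now either fills a spare cell with an action of $B$, or empties a cell containing one.

Observation 1 holds for glue sequences of any length. So the edited plan is valid exactly if all links between its filled cells are good with respect to $c^\circ$.

Let $p_1<\dots<p_m$ be the edited cells, where $1\le m\le k$. Call a pair $x<y$ of cells *touched* if $[x,y]$ contains some $p_i$.

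*Untouched links.* These are the same before and after editing. They are all good exactly if every link of the original row that is not good is touched. A scan for each variable finds these bad links in total time $O(kN)$.

Put $p_0=-1$ and $p_{m+1}=n'+1$. The condition says that $p_{i+1}\le F(p_i)$ for $0\le i\le m$. Here $F(p)$ is the least $y$ over bad links $(x,y)$ with $x>p$, or $n'+1$ if there is none. For $i=0$ and $i=m$ this is a unary condition. For other $i$ we may cap $F$ at $n'$, and the constraint is tame because $F$ is nondecreasing.

*Touched links.* Mark the cells $0$, $n'$ and $p_1,\dots,p_m$. For each $i\in[1,m]$ and $b\in B$, also mark the last cell before $p_i$ and the first cell after $p_i$ whose original content is $b$. Use $0$ and $n'$, respectively, if there is no such cell. These additional marks are nondecreasing functions of $p_i$.

Guess $m$, the kind and action of each edit, and the order of the $O(k^2)$ marks, including equalities. There are $(k+1)^{O(k^2)}$ guesses. A consistent guess determines the final content of every marked cell.

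Let $(x,y)$ be touched, and let $z\in[x,y]$ be an unmarked cell with content $b$. We claim that some marked cell strictly between $x$ and $y$ has final content $b$. Choose $p_i\in[x,y]$ nearest to $z$, say with $z<p_i$. The last original occurrence of $b$ before $p_i$ is marked, so it lies strictly between $z$ and $p_i$. By the choice of $p_i$, it is not edited. This proves the claim.

The claim has two consequences. First, both ends of a touched link are marked, since the action at an end of a link cannot recur inside it. Second, every action that occurs strictly inside a touched pair occurs in a marked cell there. Hence the guess determines all touched links and their assignments $\sigma$ and $\tau$. Lemma 2 expresses their goodness by tame constraints.

Use the marks as unknowns. Besides the constraints above, require that each $p_i$ is a cell of the guessed kind, that the additional marks satisfy their definitions, and that the marks have the guessed order. These requirements need only unary conditions and inequalities with nondecreasing functions. The resulting system has $O(k^2)$ unknowns, each in $O(k^2)$ constraints. Its solutions are exactly the repairs that agree with the guess, and Lemma 3 solves it in time $(k+1)^{O(k^2)}N$. ∎

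### Unbounded interaction

Our reductions use three gadgets. The stored plan consists of new actions outside $A'$, so nothing can be deleted. The goal is empty. Each gadget has its own Boolean variable $z$, initially 1. Let $J=[s,t]$ be an interval of *inner* gaps, that is, $1\le s\le t<n$.

- $\mathrm{Need}(J,F)$: step $c_s$ writes $z=0$, every action in $F$ writes $z=1$, and $c_{t+1}$ requires $z=1$. The plan is valid on $z$ exactly if some action of $F$ is inserted in $J$.
- $\mathrm{Follow}(J,a,F)$, with $a\notin F$: step $c_s$ and the actions in $F$ write $z=1$, action $a$ writes $z=0$, and $c_{t+1}$ requires $z=1$. The plan is valid on $z$ exactly if every $a$ in $J$ is followed within $J$ by an action of $F$.
- $\mathrm{Ban}(J,a,b)$, possibly with $a=b$: all stored steps except $c_{s+1},\dots,c_t$ write $z=1$, action $a$ writes $z=0$, and $b$ requires $z=1$. The plan is valid on $z$ exactly if no $a$ is followed by a later $b$ with both in $J$ or both in the same gap.

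We divide the inner gaps into consecutive *sections* of equal length, and write $\langle s,u\rangle$ for the gap with offset $u$ in section $s$.

We also restate Partitioned Clique, for $\kappa\ge2$, as a system of equations over $[1,q]$. We may assume that there is an edge between every two classes. Number the vertices of each class. List the edges between each two classes, with repetitions, to a common length $q$ that is at least the size of every class. Use one unknown for each class and one for each pair of classes. Two equations for each pair say that the selected edge has the selected endpoints. This gives $K=\kappa+\binom\kappa2$ unknowns and $T=2\binom\kappa2$ equations of the form $\xi_j=\varphi_t(\xi_i)$, where $\xi_i$ selects an edge and $\xi_j$ a vertex.

**Theorem 3.** *Let $\mathcal C$ be a class of graphs closed under induced subgraphs. Consider ValidMod or ValidEdit, restricted to $H\in\mathcal C$ and parameterized by $k$. If $\mathcal C$ has bounded degree, the problem is in FPT. Otherwise it is W[1]-hard, even for Boolean variables and post-unique $A'$.*

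*Proof.* The first part follows from Theorems 1 and 2. If the degree is unbounded, then by Ramsey's theorem $\mathcal C$ contains all stars or all cliques. We first reduce the system of equations to instances in which $H$ is a star.

Use $2T$ sections with offsets $1,\dots,q$. The glue actions are a hub $h$, registers $r_1,\dots,r_K$, and actions $b_{t,u}$ for $t\in[1,T]$ and $u\in[1,q]$. Put $k=2TK+3T$.

For each $i$ and each interval $J$ of $q$ consecutive inner gaps, add $\mathrm{Need}(J,\{r_i\})$ and $\mathrm{Ban}(J,r_i,r_i)$. Each such interval must contain exactly one occurrence of $r_i$. So $r_i$ occurs once in every section, always at the same offset, which we call $\xi_i$.

For the $t$-th equation $\xi_j=\varphi_t(\xi_i)$ and each $u$, put $p=\langle2t-1,u\rangle$ and $p'=\langle2t,\varphi_t(u)\rangle$. Add
$$\mathrm{Follow}(\{p\},r_i,\{h\}),\qquad \mathrm{Follow}(\{p\},h,\{b_{t,u}\}),$$
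$$\mathrm{Follow}([p,p'],b_{t,u},\{h\}),\qquad \mathrm{Ban}([p,p'-1],b_{t,u},h),\qquad \mathrm{Follow}(\{p'\},h,\{r_j\}).$$

Consider a valid plan and take $u=\xi_i$. The first two gadgets force $b_{t,u}$ into gap $p$. The next two force $h$ into gap $p'$, and the last forces $r_j$ into that gap. Hence $\xi_j=\varphi_t(\xi_i)$.

Conversely, given a solution of the equations, insert each $r_i$ at offset $\xi_i$ in every section. For each equation, with $u=\xi_i$, insert $h$ and then $b_{t,u}$ after the registers in gap $p$. Insert $h$ before the registers in gap $p'$. This uses $k$ steps and satisfies every gadget.

All variables are Boolean and $A'$ is post-unique. The hub shares a variable with every other glue action, and no two other glue actions share one. So $H$ is a star. To obtain a clique instead, add a variable that is initially 1, is never written, and is required to be 1 by all glue actions. ∎

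For post-unique glue actions, planning from scratch and adding glue at the ends are both in FPT (Bäckström et al. 2012; de Haan et al. 2013). Theorem 3 shows that this does not extend to repair inside an arbitrary stored plan, unless FPT = W[1].

### Unboundedly many glue steps

**Theorem 4.** *$\{\mathsf A\}$-ValidMod and $\{\mathsf A,\mathsf D\}$-ValidMod are XNLP-complete.*

*Proof.* For membership, guess the repaired plan from left to right. Record the current gap, the last gap in which each glue action was used, and the order of these last uses. The record takes $O((|A'|+1)\log N)$ bits. The current value of any variable can be recomputed from it in logarithmic space.

While the gap stays fixed, the record is determined by the glue actions already used in this gap, ordered by last use. It therefore takes at most $(|A'|+1)!$ values, and a shortest repair repeats none of them. So it suffices to guess and count at most $(n+1)(|A'|+1)!$ insertions.

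For hardness, take an Accepting NNCCM instance with $T$ checks. Use $T$ sections with offsets $0,\dots,q$, and two glue actions $r_i,e_i$ for each counter.

Add $\mathrm{Need}(J,\{r_i\})$ for every section $J$. Add $\mathrm{Ban}(J,r_i,r_i)$ for every interval $J$ of $q+1$ consecutive inner gaps. On the inner gaps, these gadgets say exactly that $r_i$ occurs once per section, with nondecreasing offsets. The offsets represent the values of counter $i$.

For one arbitrary inner gap $p$, add $\mathrm{Ban}(\{p\},r_i,e_i)$ and $\mathrm{Ban}(\{p\},e_i,r_i)$. These say that $r_i$ and $e_i$ never share a gap.

Let the $t$-th check be $(i,j,u,w)$, and let $J$ be section $t$. Add $\mathrm{Need}(J,\{e_i,e_j\})$. For every counter $l$ and offset $o$ with $(l,o)\notin\{(i,u),(j,w)\}$, add $\mathrm{Follow}(\{\langle t,o\rangle\},e_l,\emptyset)$. Thus we must insert $e_i$ at offset $u$ or $e_j$ at offset $w$. This is possible exactly if $r_i$ is not at offset $u$ or $r_j$ is not at offset $w$, that is, if the check is passed.

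With $k=(\kappa+1)T$, the two instances are equivalent. The construction has $2\kappa$ glue actions, is Boolean, and can be carried out in logarithmic space. ∎

**Corollary 1.** *$R$-ValidMod is in FPT if $R$ contains $\{\mathsf L,\mathsf A\}$, $\{\mathsf V,\mathsf D\}$ or $\{\mathsf V,\mathsf A\}$. For every other $R$ it is W[1]-hard.*

*Proof.* Theorem 1 covers $\{\mathsf L,\mathsf A\}$. For the other two sets, suppose that glue actions mention $\nu$ variables and write at most $d$ different values to each. Either $\mathsf D$ or $\mathsf A$ bounds $d$.

Reject if any other variable is flawed. In a given gap, each of the $\nu$ variables holds either the value last written by the stored plan (initially its value in $I$) or one of $d$ glue values. A cheapest repair is therefore a shortest path in a graph with at most $(n+1)(d+1)^\nu$ nodes.

Every remaining $R$ is a subset of $\{\mathsf A,\mathsf D\}$, $\{\mathsf L,\mathsf V\}$ or $\{\mathsf L,\mathsf D\}$. Theorem 4 covers the first set. The other two are covered by the reductions in Theorem 4 and Corollary 2 of de Haan et al. (2013). These use the empty stored plan, for which the two semantics agree, because inapplicable glue steps can be dropped. ∎

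### Disjunctive preconditions

Our algorithms check validity one variable at a time. The last result shows that the restriction to conjunctive preconditions cannot be dropped.

**Proposition 2.** *If the preconditions of stored steps may contain clauses with two literals, then $\{\mathsf L,\mathsf A\}$-ValidMod is W[1]-hard, even for $\Delta=0$.*

*Proof.* Take the system of equations above. Use one section for each unknown, with the vertex unknowns first. Add $\mathrm{Need}(J,\{r_i\})$ for the section $J$ of $\xi_i$, and put $k=K$. Each $r_i$ is then inserted exactly once, at an offset $\xi_i$ of its own section.

For each equation $\xi_j=\varphi_t(\xi_i)$ and each $u$, put $p=\langle i,u\rangle$ and $p'=\langle j,\varphi_t(u)\rangle$. Introduce three fresh variables:

- $z$ is set to 1 by $c_p$ and to 0 by $r_i$;
- $z'$ is set to 0 by $c_{p'}$ and to 1 by $r_j$;
- $z''$ is set to 1 by $c_{p'+1}$ and to 0 by $r_j$.

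Just before $c_{p+1}$, these variables express $\xi_i\ne u$, $\xi_j\ge\varphi_t(u)$ and $\xi_j\le\varphi_t(u)$, respectively. Let $c_{p+1}$ require $(z\lor z')\land(z\lor z'')$. Over all $u$, these requirements are equivalent to the equation. No variable is mentioned by two glue actions. ∎

## 5 Conclusion

For executable SAS+ plans, a fixed number of insertions and deletions can be located in linear time, provided that each editable action interacts with boundedly many others. This holds for stored plans of any length and causal structure. Among hereditary conditions on the interaction graph, bounded degree is exactly the tractable case, unless FPT = W[1].

De Haan et al. concluded that case-based planners need a good way to select a small set of glue actions. Our results show that such a selection, together with a small edit budget, also suffices for repairs in the middle of a plan.

Two questions remain open. One is whether the bound $(\Delta+2)^{O(k)}N$ can be achieved with deletions. The other is which partially ordered stored plans admit a similar algorithm.

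## References

- Bäckström, C.; Chen, Y.; Jonsson, P.; Ordyniak, S.; and Szeider, S. 2012. The complexity of planning revisited: a parameterized analysis. *AAAI*.
- Bodlaender, H. L.; Groenland, C.; Nederlof, J.; and Swennenhuis, C. M. F. 2021. Parameterized problems complete for nondeterministic FPT time and logarithmic space. *FOCS*. arXiv:2105.14882.
- Bonnet, É.; Kim, E. J.; Thomassé, S.; and Watrigant, R. 2020. Twin-width I: tractable FO model checking. *FOCS*.
- Bonnet, É.; Geniet, C.; Kim, E. J.; Thomassé, S.; and Watrigant, R. 2021. Twin-width III: max independent set, min dominating set, and coloring. *ICALP*.
- Chen, J.; Huang, X.; Kanj, I. A.; and Xia, G. 2006. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72.
- de Haan, R.; Roubíčková, A.; and Szeider, S. 2013. Parameterized complexity results for plan reuse. *AAAI*. arXiv:1307.4440.
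- Fellows, M. R.; Hermelin, D.; Rosamond, F.; and Vialette, S. 2009. On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science* 410.
- Fox, M.; Gerevini, A.; Long, D.; and Serina, I. 2006. Plan stability: replanning versus plan repair. *ICAPS*.
- Guillemot, S., and Marx, D. 2014. Finding small patterns in permutations in linear time. *SODA*.
- Hatzel, M.; Jaffke, L.; Lima, P. T.; Masařík, T.; Pilipczuk, M.; Sharma, R.; and Sorge, M. 2023. Fixed-parameter tractability of Directed Multicut with three terminal pairs parameterized by the size of the cutset: twin-width meets flow-augmentation. *SODA*.
- Jonsson, P.; Lagerkvist, V.; de Vlas, J. M.; and Wahlström, M. 2025. Going beyond twin-width? CSPs with unbounded domain and few variables. arXiv:2508.16389.
- Kratsch, S.; Masařík, T.; Muzi, I.; Pilipczuk, M.; and Sorge, M. 2021. Optimal discretization is fixed-parameter tractable. *SODA*.
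- Kronegger, M.; Pfandler, A.; and Pichler, R. 2013. Parameterized complexity of optimal planning: a detailed map. *IJCAI*.
- Liberatore, P. 2005. On the complexity of case-based planning. *Journal of Experimental and Theoretical Artificial Intelligence* 17.
- Nebel, B., and Koehler, J. 1995. Plan reuse versus plan generation: a theoretical and empirical analysis. *Artificial Intelligence* 76.
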